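# STABLE LINEAR PROCESSES: MINIMAX RATES FOR DENSITY AND MODE ESTIMATION, AND A LIMITATION OF THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider a two-sided linear process with symmetric stable errors of known index $0<\mu<1$, unknown location, and unknown coefficients bounded by a multiple of $|k|^{-\tau}$, where $\tau>1/\mu$. Chanda and Ruymgaart (1987) obtained rates for estimating the marginal density and its mode when $\tau>1+5/\mu$. We determine the best possible rates, in probability and uniformly over the model.

For the density in the supremum norm the minimax rate is
$$n^{-1+1/(\tau\mu)}(\log n)^{-1+(1-\mu)/(\tau\mu)}$$
if $\tau\mu<2$, and $n^{-1/2}$ if $\tau\mu>2$. For the mode it is $n^{-\min(\tau-1/\mu,\,1/2)}$ if $\tau-1/\mu\ne1/2$. A logarithmic gap remains in the two boundary cases. When $\tau\mu<2$, every mode estimator that is a function of the empirical distribution function loses a power of $n$: the best exponent for such estimators is $1-1/(\tau\mu)$.

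*AMS subject classification:* primary 62M10, secondary 62C20, 62G07.
*Key words and phrases:* linear processes, stable errors, minimax lower bounds, density and mode estimation, order statistics.

## 1. INTRODUCTION, NOTATION, ASSUMPTIONS

Linear processes with stable errors are a basic model for time series without moments. Chanda and Ruymgaart (1987) treat them as an application of a fluctuation inequality for the empirical process. For index $0<\mu<1$ and coefficients $O(|k|^{-\tau})$ with $\tau>1+5/\mu$, they obtain almost sure rates with exponents below $2/5$ for the density and below $1/5$ for the mode. They also suggest studying linear combinations of order statistics as location estimators.

The empirical process has since been studied under much slower decay; see Hsing (1999), Koul and Surgailis (2001) and Pipiras and Taqqu (2003). For one-sided coefficients $a_k\sim ck^{-\tau}$ with $\tau>1$ and $1<\tau\mu<2$, averages of bounded functions in general fluctuate on the scale $n^{-1+1/(\tau\mu)}$. This is due to Surgailis (2002) for $\mu>1$ and to Honda (2009a) for errors without a mean. Honda (2009b) finds the same scale for kernel density estimators. These theorems describe particular statistics, and we know of no corresponding lower bounds for arbitrary estimators. The distinction matters, since Schick and Wefelmeyer (2007) show, under moment and invertibility conditions, that exploiting the linear structure can improve on kernel estimators.

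In this paper we find out how much can be gained. After two preliminary inequalities (Section 2), we show that for $\tau\mu<2$ the rate $n^{-1+1/(\tau\mu)}$ can be improved by exactly a power of $\log n$ for the density, and by a power of $n$ for the mode (Section 3). The second improvement requires the time order of the sample (Section 4). A comparison with the conditions of Chanda and Ruymgaart concludes the paper (Section 5).

Several tools come from elsewhere. Our mode estimator is a relative of the remedian of Rousseeuw and Bassett (1990). Moment matching and polynomial approximation for nonsmooth functionals go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Butucea and Matias (2005) estimate a noise scale from the empirical characteristic function at a slowly growing frequency. Lemma 2.2 is a simple form of an inequality of Han and Niles-Weed (2024).

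We now specify the model. The numbers $0<\mu<1$, $\tau>1/\mu$ and $L\ge2$ are fixed, and estimators may depend on them.

**ASSUMPTION 1.1.** *The $Z_j$ $(j\in\mathbb Z)$ are independent with characteristic function $\exp(-|v|^\mu)$. We observe*
$$(1.1)\qquad X_t=\theta+\sum_{k\in\mathbb Z}a_kZ_{t-k},\qquad t=1,\dots,n,$$
*where $\theta\in\mathbb R$ and the coefficients are unknown, subject to*
$$(1.2)\qquad |a_0|\ge1/L,\qquad |a_k|\le L\max(1,|k|)^{-\tau}\quad(k\in\mathbb Z).$$

Write
$$(1.3)\qquad \kappa=\tau\mu,\qquad\gamma=\tau-1/\mu,\qquad s=\sum_k|a_k|^\mu .$$
Note that $1-1/\kappa=\gamma/\tau<\gamma$, and that $s$ ranges over a compact subset of $(0,\infty)$. If $p$ is the density of $Z_0$, then $X_t$ has density $f(x)=s^{-1/\mu}p(s^{-1/\mu}(x-\theta))$, with unique mode $\theta$.

We call $r_n$ an *upper rate* if some estimator has error $O_P(r_n)$ uniformly over the model. We call it a *lower rate* if, for some $c>0$,
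$$\liminf_n\ \inf_{\text{estimators}}\ \sup_{\theta,a}P(\text{error}>cr_n)>0 .$$
A *minimax rate* is both.

The letters $c,C$ denote generic positive constants that do not depend on $n,\theta,a$. All symbols $O_P,o_P$ are uniform over the model. We write TV for total variation distance and $\langle x\rangle=1+|x|$.

The density $p$ is positive and smooth. Its convergent expansion in powers of $|x|^{-\mu}$ (Feller (1971, Section XVII.6)) gives
$$(1.4)\qquad p(x)=c|x|^{-1-\mu}\big(1+O(|x|^{-\mu})\big)\ \ (|x|\to\infty),\qquad |p^{(r)}(x)|\le C_r\langle x\rangle^{-r}p(x).$$
Since $\mu<1$, the tail bound $P(|Z_0|>x)\le Cx^{-\mu}$ implies, for $w,w_j\ge0$,
$$(1.5)\qquad E\min(1,w|Z_0|)\le Cw^\mu,\qquad P\Big(\sum_jw_j|Z_j|>x\Big)\le Cx^{-\mu}\sum_jw_j^\mu .$$

## 2. TWO FUNDAMENTAL INEQUALITIES

The first inequality concerns the empirical characteristic function. For $v>0$ put
$$\Pi_t=\exp\big(\mathrm iv(X_t-\theta)+sv^\mu\big),\qquad \Gamma_v(z)=\sum_k(1-e^{\mathrm iva_kz}).$$
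By (1.2),
$$(2.1)\qquad|\Gamma_v(z)|\le C|vz|^{1/\tau}.$$
Let $b_n$ equal $n^{1/\kappa}$, $(n\log n)^{1/2}$ or $n^{1/2}$ according as $\kappa<2$, $\kappa=2$ or $\kappa>2$. Let $e_n=(n\sum_{h=1}^nh^{2-2\kappa})^{1/2}$. Then $e_n=O(b_n)$, and $e_n=O(n^{1/\kappa-c})$ if $\kappa<2$.

**LEMMA 2.1.** *Let Assumption 1.1 hold, let $n\ge2$, and put $\lambda=v^\mu$. Then*
$$(2.2)\qquad\sum_{t=1}^n(\Pi_t-1)=-\sum_{j=1}^n\big(\Gamma_v(Z_j)-E\Gamma_v(Z_j)\big)+R,\qquad E|R|\le Ce^{C\lambda}e_n .$$
*The sum on the right has $L^1$-norm at most $C\lambda^{1/\kappa}b_n$. If $\kappa<2$, then for every $j$ and $W\ge1$,*
$$(2.3)\qquad E\Big[\max_I\Big|\sum_{t\in I}\big(\Pi_t-e^{\mathrm iva_{t-j}Z_j}\big)\Big|\ \Big|\ Z_j\Big]\le Ce^{C\lambda}W^{(5-\kappa)/4},$$
*where $I$ runs over the subintervals of $[j-2W,j+2W]$. The constants do not depend on $v$.*

**PROOF.** We have $\Pi_t=\prod_j(1+\xi_{tj})$, with centred variables
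$$\xi_{tj}=\exp(\mathrm iva_{t-j}Z_j+\lambda|a_{t-j}|^\mu)-1 .$$
For given $t,t'$ we find $E\xi_{tj}\bar\xi_{t'j}=e^{\lambda D_j}-1$, where
$$0\le D_j=|a_{t-j}|^\mu+|a_{t'-j}|^\mu-|a_{t-j}-a_{t'-j}|^\mu\le2\min(|a_{t-j}|,|a_{t'-j}|)^\mu .$$
Hence $D=\sum_jD_j\le C\langle t-t'\rangle^{1-\kappa}$. The remainders $\Pi_t-1-\sum_j\xi_{tj}$ have covariances
$$e^{\lambda D}-1-\sum_j(e^{\lambda D_j}-1)\in[0,(\lambda D)^2e^{\lambda D}].$$
Their sum therefore has $L^2$-norm at most $Ce^{C\lambda}e_n$.

Next replace $\xi_{tj}$ by $\xi^0_{tj}=e^{-\lambda|a_{t-j}|^\mu}\xi_{tj}$, the centred version of $e^{\mathrm iva_{t-j}Z_j}$. Summing one lag at a time, this costs at most $\sqrt n\sum_k(e^{\lambda|a_k|^\mu}-1)\le\sqrt n\,e^{s\lambda}$ in $L^2$.

By (1.5), $E|\xi^0_{tj}|\le C\lambda|a_{t-j}|^\mu$. Changing the range of summation from $\{1\le t\le n,\ j\in\mathbb Z\}$ to $\{t\in\mathbb Z,\ 1\le j\le n\}$ thus costs at most
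$$C\lambda\sum_k\min(|k|,n)|a_k|^\mu\le C\lambda\sum_{h=1}^nh^{1-\kappa}\le C\lambda e_n$$
in $L^1$. This proves (2.2). For the bound on the main term, split at $|Z_j|=n^{1/\mu}$ and use (2.1), with second moments below that level and first moments above it.

To prove (2.3), remove the factor $1+\xi_{tj}$ from $\Pi_t$. The remaining products are independent of $Z_j$, have mean one, and have covariances between $0$ and $e^{\lambda D}-1$. Moreover $\sum_t|1+\xi_{tj}-e^{\mathrm iva_{t-j}Z_j}|\le e^{s\lambda}$. So a single interval of length $M$ contributes at most $Ce^{C\lambda}M^{(3-\kappa)/2}$.

Cut $[j-2W,j+2W]$ into $O(\sqrt W)$ pieces of length at most $\lceil\sqrt W\rceil$. Every $I$ consists of whole pieces and $O(\sqrt W)$ further terms, each bounded by $1+e^{s\lambda}$. Summing over the pieces gives (2.3). Q.E.D.

The second inequality says that sorting conceals small differences between the distributions of independent observations.

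**LEMMA 2.2.** *Let $g_1,\dots,g_N$ be positive densities with average $\bar g$, and suppose that $\int(g_j-\bar g)^2/\bar g\le\chi$ for all $j$. Then the laws of the order statistics under $\bigotimes_jg_j$ and under $\bar g^{\otimes N}$ are within $14\chi$ in TV.*

**PROOF.** Put $\phi_j=g_j/\bar g-1$, so that $\sum_j\phi_j=0$. Let $\Phi_r$ be the sum of $\phi_{j_1}\otimes\dots\otimes\phi_{j_r}$ over distinct indices. Expand the likelihood ratio of the randomly permuted sample into orthogonal terms. Its chi-square divergence from $\bar g^{\otimes N}$ equals
$$\sum_{r=2}^N\frac{\|\Phi_r\|^2}{(r!)^2\binom Nr},$$
with norms in $L^2(\bar g^{\otimes r})$.

The indicator that $j_1,\dots,j_r$ are distinct is the sum of the signs of the permutations that leave this tuple unchanged. Insert this into $\Phi_r$. A permutation with a fixed point contributes zero. A permutation with $h$ cycles contributes norm at most $N^h\chi^{r/2}$. The generating function for cycles gives, for $0<x\le1/2$,
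$$\|\Phi_r\|\le\chi^{r/2}r!\,x^{-r}\exp\Big(N\sum_{k\ge2}x^k/k\Big)\le\chi^{r/2}r!\,x^{-r}e^{Nx^2}.$$
Take $x^2=r/(4N)$ and use $\binom Nr\ge(N/r)^r$. The divergence is then at most $\sum_{r\ge2}(7\chi)^r$. This proves the claim when $14\chi\le1$, and otherwise the claim is trivial. Q.E.D.

## 3. MODE AND DENSITY ESTIMATION

By (1.4), the location and scale families generated by $p$ have finite Fisher information. The i.i.d. submodel therefore shows that $n^{-1/2}$ is always a lower rate, both for $\theta$ and for $f$. All estimators constructed below are translation equivariant, so we take $\theta=0$ when proving upper bounds.

**THEOREM 3.1.** *Let Assumption 1.1 hold. If $\gamma\ne1/2$, the minimax rate for the mode is*
$$(3.1)\qquad r_n=n^{-\min(\gamma,1/2)} .$$
*If $\gamma=1/2$, then $n^{-1/2}$ is a lower rate and $n^{-1/2}(\log n)^C$ is an upper rate.*

**PROOF.** *Lower bound.* Take $a_0=1$, $a_k=0$ for $k<0$, and $a_k=4^{-(l+1)\tau}$ for $4^l\le k<4^{l+1}$, $l\ge0$. Choose $l$ with $n\le4^l<4n$.

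The errors $Z_j$ with $4^l\le-j<3\cdot4^l$ enter all of $X_1,\dots,X_n$ with the same coefficient. Hence $X_t=\theta+S+X_t'$, where $S$ is independent of $(X_t')$ and is stable with scale of order $n^{-\gamma}$. The laws of the sample for $\theta=0$ and $\theta=cn^{-\gamma}$ are within $\mathrm{TV}(S,S+cn^{-\gamma})\le1/2$ when $c$ is small. So $n^{-\gamma}$ is a lower rate.

*The estimator.* Take integers $5\le q_l\le q_{l+1}\le2q_l$. Put $m_{-1}=m_0=1$ and $m_{l+1}=q_lm_l$. We define statistics $T_l$ on blocks of $m_l$ consecutive observations, starting with $T_0(x)=x$. To compute $T_{l+1}$:

1. Cut the block into $q_l$ consecutive subblocks of length $m_l$, and discard the first and the last.
2. Apply $T_l$ to each of the others.
3. Discard the largest and the smallest value, and average the remaining $q_l-4$.

If $m_l\le n<m_{l+1}$, let $\hat\theta$ be the average of $T_l$ over the first $\lfloor n/m_l\rfloor$ disjoint blocks.

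Each $T_l$ is odd, monotone and translation equivariant. In particular it is 1-Lipschitz for the maximum norm. For $l\ge1$ it ignores the first and last $m_{l-1}$ coordinates.

*Localization.* For a block $B$ of length $m_l$, let $V_B$ be the value of $T_l$ when all errors outside $B$ are replaced by zero. Restoring any collection of these errors changes the value by at most
$$\Delta_B=\sum_{j\notin B}|Z_j|\max_t|a_{t-j}|,$$
where $t$ runs over the coordinates used. By (1.5), $P(\Delta_B>x)\le C(m_{l-1}^{-\gamma}/x)^\mu$. Fix $0<\epsilon\le1/4$ and put
$$h_l=C_0\,\epsilon^{-1/\mu}q_l^{3/\mu}m_{l-1}^{-\gamma}.$$
For $C_0$ large we have $P(\Delta_B>h_l)\le\epsilon q_l^{-3}/8$.

We construct inductively odd functions $U_B$ of $(Z_j)_{j\in B}$, the same function for all blocks of a given length, such that
$$(3.2)\qquad P(U_B\ne V_B)\le\epsilon q_l^{-2}.$$
For $l=0$ take $U_B=V_B1\{|V_B|\le h_0\}$, increasing $C_0$ if necessary.

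For a block $B'$ of length $m_{l+1}$, consider the event that at most one retained subblock has $U_B\ne V_B$ and that all of them have $\Delta_B\le h_l$. Here only the errors in $B'$ are counted in $\Delta_B$. This event is invariant under a global change of sign. By independence of the subblocks, its complement has probability at most
$$\tfrac12\epsilon^2q_l^{-2}+\tfrac18\epsilon q_l^{-2}\le\epsilon q_{l+1}^{-2}.$$
Put $U_{B'}=V_{B'}$ on this event and $U_{B'}=0$ otherwise. Then (3.2) holds at the next level.

*The recursion.* Let $M=\max_B|U_B|$ over the retained subblocks. Clipping the one exceptional $V_B$ to $[-M,M]$ does not change the trimmed sum. Consequently
$$|U_{B'}|\le\frac{|\sum_BU_B|+4M}{q_l-4}+h_l .$$
Write $\sigma_l=\|U_B\|_2$ and $\sigma_l'=\|U_B\|_4$. The $U_B$ are independent and symmetric, so
$$\Big\|\sum U_B\Big\|_2\le q_l^{1/2}\sigma_l,\qquad\Big\|\sum U_B\Big\|_4\le2q_l^{1/2}\sigma_l+q_l^{1/4}\sigma_l',\qquad\|M\|_4\le q_l^{1/4}\sigma_l' .$$
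It follows that $A_l=\sigma_l+q_l^{-1/8}\sigma_l'$ satisfies $A_0\le2h_0$ and, with an absolute constant $C$,
$$(3.3)\qquad A_{l+1}\le q_l^{-1/2}(1+Cq_l^{-1/8})A_l+2h_l .$$

If $\gamma<1/2$, take $q_l=q$ constant and so large that $q^{-1/2}(1+Cq^{-1/8})<q^{-\gamma}$. Then $A_l\le C\epsilon^{-1/\mu}m_l^{-\gamma}$.

If $\gamma\ge1/2$, take $q_l$ of exact order $(l+1)^9$. Then $\prod_l(1+Cq_l^{-1/8})<\infty$, and
$$m_{l+1}^{1/2}h_l\le C\epsilon^{-1/\mu}q_l^{1+3/\mu}m_{l-1}^{1/2-\gamma}.$$
For $\gamma>1/2$ these numbers are summable, so $A_l\le C\epsilon^{-1/\mu}m_l^{-1/2}$. For $\gamma=1/2$ there is an additional factor $(l+1)^C$.

Finally, outside an event of probability $\epsilon$, the estimator $\hat\theta$ is within $h_l$ of an average of $\lfloor n/m_l\rfloor$ independent copies of $U_B$. Chebyshev's inequality gives
$$(3.4)\qquad P\big(|\hat\theta-\theta|>C\epsilon^{-1/\mu-1/2}r_n\big)\le2\epsilon,$$
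with $r_n$ multiplied by $(\log n)^C$ when $\gamma=1/2$. Q.E.D.

**THEOREM 3.2.** *Let Assumption 1.1 hold, and measure the error by $\sup_x|\hat f(x)-f(x)|$. If $\kappa<2$, the minimax rate is*
$$(3.5)\qquad d_n=n^{-1+1/\kappa}(\log n)^{-1+(1-\mu)/\kappa}.$$
*If $\kappa>2$ it is $n^{-1/2}$. If $\kappa=2$, then $n^{-1/2}$ is a lower rate and $(\log n/n)^{1/2}$ is an upper rate.*

**PROOF.** The map $(\theta,s)\mapsto f$ is Lipschitz for the supremum norm, and $\sup f=s^{-1/\mu}p(0)$. By Theorem 3.1, $\theta$ can be estimated at least as fast as the asserted upper rates. It therefore suffices to treat the estimation of $s$. Put
$$\ell=\lceil\log n\rceil,\qquad K_n=(n\ell^{1-\mu})^{1/\kappa},$$
so that $d_n$ has the order of $K_n/(n\ell)$.

*Lower bound for $\kappa<2$.* For $r\ge1$ the function $\phi(v)=v^re^{-|v|^\mu}$ has an integrable second derivative. Fourier inversion and Stirling's formula give
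$$(1+x^2)|p^{(r)}(x)|\le\int(|\phi|+|\phi''|)\le C^r(r!)^{1/\mu}.$$
Since $1+\mu<2$, it follows from (1.4) that
$$(3.6)\qquad|p^{(r)}(x)|\le C^r(r!)^{1/\mu}p(x).$$

Let $\delta=c_0n^{-1/\mu}\ell^{1-1/\mu}$, with $c_0$ to be chosen, and let $K=\lfloor\delta^{-1/\tau}\rfloor$. Then $K$ has the order of $K_n$. For $\beta\in[-\delta,\delta]^K$ consider the stationary autoregression
$$X_t=Z_t+\sum_{k=1}^K\beta_kX_{t-k}.$$
Its coefficient sequence is the sum of convolution powers $a=\sum_{r\ge0}\beta^{*r}$. Both $K\delta$ and $K\delta^\mu$ tend to zero polynomially. For $k\ge1$ and large $n$,
$$k^\tau|a_k|\le\delta\sum_{r\ge1}(rK)^\tau(K\delta)^{r-1}\le2,$$
so (1.2) holds. Subadditivity of $x^\mu$ gives
$$(3.7)\qquad s=1+\sum_k|\beta_k|^\mu+O\big((K\delta^\mu)^2\big)=1+\sum_k|\beta_k|^\mu+o(d_n).$$

Start the recursion instead from zero at time $-n$. The resulting vector $(x_t)_{-n<t\le n}$ has density
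$$\mathcal L_\beta(x)=\prod_tp\Big(x_t-\sum_k\beta_kx_{t-k}\Big).$$
The stationary sample is obtained by adding an independent vector to the last $n$ coordinates. The $\ell^1$-norm of that vector is $o_P(1)$ by (1.5), because
$$n\sum_{k>n}|a_k|^\mu\le n\sum_{r>n/K}(K\delta^\mu)^r\to0 .$$
Since $\log\mathcal L_\beta$ is uniformly Lipschitz for the $\ell^1$-norm, the change in TV is $o(1)$, uniformly in $\beta$. We may thus suppose that $x$ is observed.

Choose $R$ so that $\Omega=\{\|x\|_1\le Rn^{1/\mu}\}$ has probability at least $3/4$ for all $\beta$ and large $n$. This is possible, independently of $c_0$, because $\|x\|_1\le2\sum_{-n<j\le n}|Z_j|$. On $\Omega$, Leibniz' formula and (3.6) yield
$$(3.8)\qquad|\partial_{\beta_k}^{\ell}\mathcal L_\beta(x)|\le(CRn^{1/\mu})^{\ell}(\ell!)^{1/\mu}\mathcal L_\beta(x).$$

By Bernstein's theorem, the uniform distance on $[-1,1]$ from $|u|^\mu$ to the polynomials of degree less than $\ell$ is at least $c\ell^{-\mu}$; see Timan (1963). By duality there are probability measures $\nu_0,\nu_1$ on $[-\delta,\delta]$ whose moments of order less than $\ell$ agree and for which
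$$\int|u|^\mu\,d(\nu_1-\nu_0)\ge c(\delta/\ell)^\mu .$$

Pass from the prior $\nu_0^{\otimes K}$ to $\nu_1^{\otimes K}$ one coordinate at a time. By Taylor's formula with integral remainder and (3.8), each step changes the mixture density in $L^1(\Omega)$ by at most
$$2\big(CR\,\delta n^{1/\mu}\ell^{1/\mu-1}\big)^\ell\le2e^{-\ell},$$
provided $c_0$ is small. Since $Ke^{-\ell}\to0$, the two mixtures are within $1/4+o(1)$ in TV.

The prior means of $\sum_k|\beta_k|^\mu$ differ by at least $cK(\delta/\ell)^\mu\ge cd_n$. The prior standard deviations are at most $\sqrt K\delta^\mu=o(d_n)$. In view of (3.7), $d_n$ is a lower rate.

*Upper bound, step 1: a preliminary estimator.* Put
$$\hat\varphi(v)=n^{-1}\sum_{t=1}^ne^{\mathrm ivX_t},\qquad\tilde s=-\omega^{-\mu}\log|\hat\varphi(\omega)| .$$
For $\kappa\ge2$ take $\omega=1$. Lemma 2.1 gives $\tilde s-s=O_P(b_n/n)$, as required.

From now on let $\kappa<2$. Fix $\eta>0$ so small that
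$$3\eta<1-1/\kappa,\qquad(1/\kappa+\eta)(5-\kappa)/4<1/\kappa-\eta .$$
Then fix $\epsilon>0$ sufficiently small compared with $\eta$. The constants in exponents $O(\epsilon)$ below depend only on $\mu,\tau,L$. With $a^*=\max_k|a_k|$, set
$$\lambda=\omega^\mu=\epsilon\ell,\quad W=n^{1/\kappa+\eta},\quad H_0=n^{1/\mu-\epsilon},\quad H_1=n^{1/\mu-\eta},\quad H=H_0/a^* .$$
Let $G=\operatorname{Re}\Gamma_\omega$. Lemma 2.1 and the expansion $\log|1+x|=\operatorname{Re}x+O(|x|^2)$ show that $\tilde s-s=O_P(n^{-1+1/\kappa})$ and
$$n\lambda(\tilde s-s)=\sum_{j=1}^n\big(G(Z_j)-EG(Z_j)\big)+o_P(K_n).$$

Only the large errors matter in this sum. Define
$$\mathcal J=\{1\le j\le n:|Z_j|>H\},\qquad N=|\mathcal J|,\qquad\bar G(h)=\mu\int_1^\infty G(hy)y^{-1-\mu}dy .$$
Let $G_H(z)$ equal $G(z)$ for $|z|\le H$ and $\bar G(H)$ otherwise. By (1.4) and (2.1),
$$|EG_H(Z_0)-EG(Z_0)|\le C(\omega H)^{1/\tau}H^{-2\mu},\qquad EG_H(Z_0)^2\le C(\omega H)^{2/\tau}H^{-\mu}.$$
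Since $1/\tau>\mu/2$, we get $\sum_j(G_H(Z_j)-EG(Z_j))=o_P(K_n)$. Hence
$$(3.9)\qquad n\lambda(\tilde s-s)=B+o_P(K_n),\qquad B=\sum_{j\in\mathcal J}G(Z_j)-N\bar G(H).$$
We shall construct a statistic $\hat B=B+O_P(K_n)$. The estimator $\tilde s-\hat B/(n\lambda)$ then has error $O_P(d_n)$.

*Step 2: locating the large errors.* Call $j\in[-2n,2n]$ big if $|Z_j|>H_1$. Since $Wn^{-1+2\mu\eta}\to0$, with probability tending to one the big indices are more than $5W$ apart, and more than $5W$ away from $1$ and $n$.

By (1.5), errors at distance greater than $W$ from $t$ contribute $o_P(1)$ to $X_t$, uniformly in $1\le t\le n$. The remaining errors that are not big contribute at most $H_1\sum_k|a_k|$. Thus, with probability tending to one,
$$X_t=a_{t-j}Z_j+O(H_1)$$
whenever a big $j$ lies within $2W$ of $t$, and $X_t=O(H_1)$ for all other $t$. We may also assume that $\max_{1\le j\le n}|Z_j|\le n^{1/\mu+\epsilon}$, and that none of these $|Z_j|$ is within $CH_1$ of $H$. The last condition fails with probability $O(nH^{-1-\mu}H_1)=o(1)$.

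Call $t$ a *peak* if $|X_t-\hat\theta|$ exceeds $H_0$ and is maximal among the times within distance $W$ of $t$, ties going to the earliest time. On the event just described, the peaks correspond one-to-one to the elements $j\in\mathcal J$. The peak belonging to $j$ lies within $n^{O(\epsilon)}$ of $j$ and has height $a^*|Z_j|+O(H_1)$. In particular, $N$ is observed.

Let $t^*$ be the highest peak and $X^*$ its height. Let $j^*$ be the corresponding index, and put $z=|Z_{j^*}|$ and $\varrho=H_0/X^*$. The ratios $X^*/n^{1/\mu}$ and $z/n^{1/\mu}$ are bounded away from $0$ and $\infty$ in probability. Hence
$$(3.10)\qquad N\varrho^\mu=O_P(1),\qquad\varrho z=H\big(1+O_P(n^{\epsilon-\eta})\big).$$
We have $|h\bar G'(h)|=\mu|\bar G(h)-G(h)|\le C(\omega h)^{1/\tau}$. So we may replace $\bar G(H)$ in (3.9) by
$$(3.11)\qquad\bar G(\varrho z)=\varrho^\mu\Big[\mu\int_\varrho^1G(zy)y^{-1-\mu}dy+\sum_kg(\omega a_kz)\Big],$$
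where
$$g(u)=\mu\int_1^\infty(1-\cos uy)y^{-1-\mu}dy .$$
The function $g$ is even, satisfies $0\le g\le2$ and $g(0)=0$, and is Hölder continuous of order $\mu$.

*Step 3: local cosine sums.* For an interval $I$ and $0\le v\le\omega$, put
$$\hat C(I,v)=e^{\tilde sv^\mu}\sum_{t\in I}\cos v(X_t-\hat\theta),$$
$$\mathcal E(v)=\sum_{j\in\mathcal J}\ \max_{I\subset[j-2W,j+2W]}\Big|\hat C(I,v)-\sum_{t\in I}\cos(va_{t-j}Z_j)\Big| .$$
For any nonrandom probability measure $\nu$ on $[0,\omega]$,
$$(3.12)\qquad\int\mathcal E\,d\nu=O_P\big(n^{1/\kappa-\eta+O(\epsilon)}\big).$$
With $(s,\theta)$ in place of $(\tilde s,\hat\theta)$, this follows from (2.3) and $EN=O(n^{\mu\epsilon})$. Substituting the estimators costs $O_P(Wn^{-1+1/\kappa+O(\epsilon)})$, uniformly in $v$. We use (3.12) for the uniform distributions on $[0,\omega]$ and on the grid $\{h\omega/\ell:0\le h\le\ell\}$.

Lags beyond $W/2$ can be ignored, since for $j\in\mathcal J$
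$$(3.13)\qquad\sum_{|k|>W/2}|\omega a_kZ_j|^\mu\le n^{1/\kappa-\eta(\kappa-1)+O(\epsilon)} .$$
If $I$ is the interval of radius $W$ about the peak belonging to $j$, estimate $G(vZ_j/\omega)$ by $|I|-\hat C(I,v)$. By (3.12) and (3.13), this estimates both $\sum_{\mathcal J}G(Z_j)$ and the integral in (3.11) with error $o_P(K_n)$. For the integral we use $\varrho^{-1-\mu}=O_P(n^{O(\epsilon)})$.

*Step 4: the last sum in (3.11).* This sum involves frequencies above $\omega$, which we reach by polynomial approximation. Put $\hat K=2(2L^2\omega X^*/\ell)^{1/\tau}$. It has the exact order $K_n$ in probability. For $l\ge0$ define the shell
$$I_l=\{t:\ 2^l\hat K<|t-t^*|\le\min(2^{l+1}\hat K,W)\}.$$
With probability tending to one, (1.2) gives $|\omega a_{t-j^*}z|\le\ell2^{-l\tau}$ for all $l$ and $t\in I_l$.

Jackson's theorem states that a function on $[-1,1]$ with Hölder exponent $\mu$ and constant $A$ is within $CA(m+1)^{-\mu}$ of a polynomial of degree at most $m$; see Timan (1963). Apply it to $g(u)$ as a function of
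$$w=\sin(u/\ell)/\sin(2^{-l\tau}),$$
with $m=\lfloor\epsilon\ell/(l+1)\rfloor$ and $A=C(\ell2^{-l\tau})^\mu$. The best approximating polynomial is even and bounded by $4$. By its Chebyshev expansion, the absolute values of its coefficients sum to at most $C^{m+1}$. We obtain a cosine polynomial $P_l(u)=\sum_{h\le m}c_{lh}\cos(hu/\ell)$ with
$$\sup_{|u|\le\ell2^{-l\tau}}|P_l(u)-g(u)|\le C_\epsilon(l+1)^\mu2^{-l\kappa},\qquad\sum_h|c_{lh}|\le C(C2^{l\tau})^m\le n^{O(\epsilon)} .$$

Estimate the last sum in (3.11) by $\sum_{l,h}c_{lh}\hat C(I_l,h\omega/\ell)$, where each shell is treated as two intervals. There are $O(\ell)$ nonempty shells, so by (3.12) the stochastic error is $o_P(K_n)$. Times beyond $W$ are covered by (3.13). The times with $|t-t^*|\le\hat K$ contribute $O(\hat K)$. The approximation error on the shells is at most
$$C_\epsilon\hat K\sum_l2^l(l+1)^\mu2^{-l\kappa}=O(\hat K),$$
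because $\kappa>1$. Together with (3.10), this gives $\hat B=B+O_P(K_n)$. Q.E.D.

## 4. MODE ESTIMATION FROM THE EMPIRICAL DISTRIBUTION FUNCTION

Call an estimator *symmetric* if it is a function of the empirical distribution function, or equivalently of the order statistics. Kernel mode estimators, the usual M-estimators of location, and linear combinations of order statistics are all symmetric.

**THEOREM 4.1.** *Let Assumption 1.1 hold. There is a symmetric estimator of $\theta$ with error $O_P(b_n/n)$. If $\kappa<2$, so that $b_n/n=n^{-1+1/\kappa}$, this exponent cannot be improved: for every $\xi>1-1/\kappa$ and every sequence of symmetric estimators $T_n$,*
$$(4.1)\qquad\sup_{\theta,a}P\big(|T_n-\theta|>n^{-\xi}\big)\to1 .$$

**PROOF.** By Lemma 2.1, $\hat\varphi(v)$ is uniformly consistent for each fixed $v$. By the continuity theorem, the sample median is then uniformly consistent for $\theta$. Take the determination of $\arg\hat\varphi(1)$ closest to the sample median. By Lemma 2.1 again, its error is $O_P(b_n/n)$.

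For the lower bound fix $0<\epsilon<\xi-1+1/\kappa$ and an integer $m>1/\epsilon$. Constants may now depend on $m$. Put $\zeta=n^{-\epsilon}$ and $K=\lceil n^{1/\kappa}\rceil$.

The map $\Psi(u)=(\sum_{l=1}^mu_l^r)_{r=1}^m$ has a nonzero Jacobian wherever the $u_l$ are distinct. Choose a closed ball $\mathcal U\subset(0,1)^m$ on a neighbourhood of which $\Psi$ is a diffeomorphism. For $u\in\mathcal U$ put $a_0=1$ and
$$a_k=\zeta n^{-1/\mu}u_l\qquad\text{for }(l-1)K<k\le lK,\quad1\le l\le m .$$
All other coefficients are zero. Then (1.2) holds for large $n$.

Let $Q_\theta$ be the law of the order statistics when $u$ is uniform on $\mathcal U$. We prove that
$$(4.2)\qquad\mathrm{TV}(Q_\theta,Q_0)\to0\qquad\text{whenever }\theta=\theta_n=o(\zeta K/n).$$
Applying this to $\theta=3hn^{-\xi}$, $h=1,\dots,M$, bounds the lower limit in (4.1) from below by $1-1/M$. As $M$ is arbitrary, (4.1) follows.

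The idea is to condition on coarse information about the errors, after which the observations are nearly independent with small shifts. A change in $\theta$ can then be offset by a change in $u$ that preserves the first $m$ power sums of the shifts.

*Step 1: coarse information.* Let $\psi(z)=z(1+z^2)^{-1/4}$. Add an independent standard logistic variable to $\psi(Z_j)$ and round to the nearest integer. Call the result the *label* $J_j$. The labels are i.i.d., and their law does not involve $(\theta,u)$.

Write $\pi_i=P(J_0=i)$. Given $J_j=i$, the density of $Z_j$ is
$$p_i(z)=p(z)\,w(\psi(z)-i)/\pi_i,$$
where $w(x)$ has the exact order $e^{-|x|}$ and $|w^{(r)}|\le C_rw$. For $r\ge1$ we have $|\psi^{(r)}(z)|\le C_r\langle z\rangle^{-1/2}$. Thus (1.4) gives
$$(4.3)\qquad|p_i^{(r)}(z)|\le C_r\langle z\rangle^{-1/2}p_i(z)\qquad(r\ge1).$$

The density of $\psi(Z_0)$ has the exact order $\langle y\rangle^{-1-2\mu}$. Its conditional density given $J_0=i$ is therefore at most $Ce^{-|y-i|/2}$. It follows that
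$$(4.4)\qquad\int\langle z\rangle^{-1}p_i(z)\,dz\le C\langle i\rangle^{-2},\qquad\operatorname{Var}(Z_0\mid J_0=i)\le C\langle i\rangle^2 .$$

Let $Y_j$ be the mean of $p_{J_j}$ and put $y_j=n^{-1/\mu}Y_j$. Then $|Y_j|\le C\langle J_j\rangle^2$ and $P(\langle J_j\rangle^2>x)\le Cx^{-\mu}$. By (4.4), $E|Z_j-Y_j|^\mu<\infty$. Below, sums over $j$ run over $-mK<j\le n$. The argument for (1.5) and the Marcinkiewicz law of large numbers give
$$(4.5)\qquad\sum_j\langle J_j\rangle^2=O_P(n^{1/\mu}),\qquad\sum_j|y_j|=O_P(1),\qquad\sum_j|Z_j-Y_j|=o_P(n^{1/\mu}).$$

Write $X_t=S_t+Z_t+D_t$, where
$$S_t=S_t(\theta,u)=\theta+\sum_{k\ge1}a_kY_{t-k},\qquad D_t=\sum_{k\ge1}a_k(Z_{t-k}-Y_{t-k}).$$
Condition on $u$ and all labels. Given also $(Z_j)_{j\le0}$, the variable $D_t$ is a function of $X_1,\dots,X_{t-1}$. By (4.3), $(\log p_i)''$ is uniformly bounded. The chain rule and convexity thus bound the Kullback–Leibler divergence of the conditional law of the sample from
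$$(4.6)\qquad\bigotimes_{t=1}^np_{J_t}(\,\cdot-S_t)$$
by
$$C\sum_tE(D_t^2\mid J)\le CKn^{-2/\mu}\sum_j\langle J_j\rangle^2=o_P(1).$$
This is uniform in $\theta$ and $u$, so we may work with (4.6).

*Step 2: matching power sums.* We claim that for $1\le r\le m$, uniformly in $u\in[0,1]^m$,
$$(4.7)\qquad\frac1K\sum_{t=1}^n\Big(\frac{S_t(\theta,u)}{\zeta}\Big)^r=\Big(\sum_jy_j^r\Big)\sum_{l=1}^mu_l^r+o_P(1).$$
Expand the power. The terms containing $\theta$ contribute $O_P(n|\theta|/(\zeta K))=o_P(1)$. The remaining terms with at least two distinct $y$-indices contribute at most
$$O_P(1)\sum_{0<|j-j'|\le mK}|y_jy_{j'}| .$$
For fixed $R$ we have $E\min(|y_j|,R)\le C_R/n$. After truncation at $R$, the last sum therefore has expectation $O(K/n)$. Since $\max_j|y_j|=O_P(1)$, it is $o_P(1)$.

The terms with a single index give the right side of (4.7), apart from $O(K)$ indices at the two ends. Over those indices $\sum|y_j|=o_P(1)$. This proves (4.7).

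By (4.5), $\sum_jy_j^r=n^{-r/\mu}\sum_jZ_j^r+o_P(1)$. This converges in law to a nondegenerate stable variable of index $\mu/r$, which has no atom at zero. Divide (4.7) by $\sum_jy_j^r$. The resulting maps of $u$ converge to $\Psi$ in probability. As they are polynomials of bounded degree, they also converge in $C^1$.

After composition with $\Psi^{-1}$, these maps are $C^1$-close to the identity on $\mathcal U$. By the change of variables formula, their images of the uniform law on $\mathcal U$ converge in TV to its image under $\Psi$. This holds for both locations $0$ and $\theta$, with the same divisors.

Given the labels, we can therefore couple two uniform points $u,u'$ of $\mathcal U$ so that, with probability tending to one, $S_t=S_t(0,u)$ and $S_t'=S_t(\theta,u')$ satisfy
$$(4.8)\qquad\sum_{t=1}^nS_t^r=\sum_{t=1}^n(S_t')^r,\qquad r=1,\dots,m .$$

*Step 3: sorting.* We may assume that $\sum_j|y_j|\le\log n$ and $\max_j|J_j|\le n^{1/\mu}$. All shifts are then bounded by $\zeta_1=2\zeta\log n$.

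Under (4.6), the subsamples belonging to different labels are independent. It suffices to compare their order statistics and to add the TV distances.

Consider a label $i$ that occurs $N_i\ge1$ times. Let $\bar p_i$ and $\bar p_i'$ be the averages of its shifted densities under $S$ and $S'$. By (4.3), all these densities are comparable with $p_i$. By (4.3), (4.4) and Lemma 2.2, we may replace the two subsamples by i.i.d. samples from $\bar p_i$ and $\bar p_i'$ at a cost $C\zeta_1^2\langle i\rangle^{-2}$. These costs sum to $o(1)$.

Put $A_{ir}=\sum_{t:J_t=i}(S_t^r-(S_t')^r)$. Taylor's formula and (4.3) give
$$|\bar p_i(z)-\bar p_i'(z)|\le C\langle z\rangle^{-1/2}p_i(z)\Big(N_i^{-1}\sum_{r=1}^m|A_{ir}|+\zeta_1^{m+1}\Big).$$
By (4.4) and Pinsker's inequality, the TV distance between the two i.i.d. samples is at most
$$(4.9)\qquad C\langle i\rangle^{-1}\Big(N_i^{-1/2}\sum_{r=1}^m|A_{ir}|+\sqrt n\,\zeta_1^{m+1}\Big).$$

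Because of (4.8), $A_{ir}=M_{ir}(0,u)-M_{ir}(\theta,u')$, where
$$M_{ir}(\theta,u)=\sum_{t=1}^n\big(1\{J_t=i\}-\pi_i\big)\,S_t(\theta,u)^r\,1\Big\{\sum_{j<t}|y_j|\le\log n\Big\}.$$
For fixed arguments this is a sum of martingale differences, with second moment at most $n\pi_i\zeta_1^2$.

The coupled pair $(u,u')$ depends on the labels, so we need a bound uniform in $u$. A polynomial of degree at most $m$ is bounded on $[0,1]^m$ by a constant times its maximum modulus on a fixed finite set. Hence $E\sup_uM_{ir}^2\le Cn\pi_i\zeta_1^2$ at each of the two locations. Since $N_i$ is binomial, $E[1/\max(N_i,1)]\le2/(n\pi_i)$. The Cauchy–Schwarz inequality yields
$$E\Big[\max(N_i,1)^{-1/2}\sup_u|M_{ir}|\Big]\le C\zeta_1 .$$
The sum of (4.9) over $|i|\le n^{1/\mu}$ is therefore
$$O_P\big((\zeta_1+\sqrt n\,\zeta_1^{m+1})\log n\big)=o_P(1).$$
Averaging the TV distances, which are bounded by one, over the labels and the coupling proves (4.2). Q.E.D.

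## 5. DISCUSSION AND EXAMPLES

**THE CONDITION $\tau>1+5/\mu$.** The exponents of Chanda and Ruymgaart approach $2/5$ and $1/5$ as $\tau\to\infty$. Our theorems give the exact conditions under which these limiting rates can be attained, in probability and uniformly under Assumption 1.1.

| Target | Estimators | Attainable if and only if |
|---|---|---|
| density at rate $n^{-2/5}$ | arbitrary | $\tau\ge5/(3\mu)$ |
| mode at rate $n^{-1/5}$ | symmetric | $\tau\ge5/(4\mu)$ |
| mode at rate $n^{-1/5}$ | arbitrary | $\tau\ge1/5+1/\mu$ |

**A NUMERICAL EXAMPLE.** Take $\mu=1/2$, for which Chanda and Ruymgaart require $\tau>11$. At $\tau=3$ the minimax rate for the density is $n^{-1/3}(\log n)^{-2/3}$. The mode can be estimated at rate $n^{-1/2}$. Once the sample has been sorted, the best exponent for the mode drops to $1/3$.

**THE ROLE OF STABILITY.** The lower bounds apply to every larger model, in particular when the error law is unknown. The lower bound in Theorem 3.1 holds even for a single known coefficient sequence.

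The upper bound in Theorem 3.1 uses only that the errors are i.i.d. and symmetric, with $P(|Z_0|>x)\le Cx^{-\mu}$. It thus estimates the centre of symmetry at the stated rate for all such errors, including discrete ones. The upper bound in Theorem 3.2 does use the stable form of the density, whereas the estimator of Chanda and Ruymgaart does not.

**REMAINING CASES.** We have not determined the logarithmic factors at $\gamma=1/2$ in Theorem 3.1 or at $\kappa=2$ in Theorem 3.2. Theorem 4.1 determines only the exponent. Indices $\mu\ge1$ are not covered, since (1.5) fails there.
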